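\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\mD}{\mathcal D}
\newcommand{\bx}{\mathbf x}
\newcommand{\bs}{\mathbf s}
\newcommand{\bg}{\mathbf g}
\newcommand{\bz}{\mathbf z}
\newcommand{\lmo}{\mathrm{LMO}}
\newcommand{\sign}{\mathbf{sign}}

\title{A Short Proof That Multistep Frank-Wolfe Does Not Accelerate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Frank-Wolfe method discretizes a flow that can be tuned to converge at any polynomial rate. Chen and Sun showed that, under two conditions on their coefficients, Runge-Kutta discretizations of this flow nevertheless cannot beat the rate $1/k$. We prove this in one paragraph and without auxiliary lemmas. If the iterates converge at all, then their steps, multiplied by $k$, accumulate on an explicit finite set, and a faster rate requires this set to contain zero. The argument recovers the original theorem on the original scalar problem. It also covers every explicit consistent Runge-Kutta method on every polytope, unless the solution is one of finitely many points. Separately, we reprove the $O(1/k)$ upper bound and match it in objective value with quadratics in two variables.
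\end{abstract}

\section{Introduction}

Let $\mD\subset\R^n$ be compact and convex, and let $f:\R^n\to\R$ be convex and differentiable. For the problem
\begin{equation}
\underset{\bx\in\mD}{\mathrm{minimize}}\quad f(\bx),
\label{eq:main}
\end{equation}
with solution $\bx^*$ and value $f^*$, a Frank-Wolfe step is
\[
\bx^{(k+1)}=\bx^{(k)}+\gamma_k\big(\lmo(\bx^{(k)})-\bx^{(k)}\big),
\qquad
\lmo(\bx)\in\underset{\bs\in\mD}{\mathrm{argmin}}\ \nabla f(\bx)^T\bs .
\tag{FW}
\]
For smooth $f$ and $\gamma_k=2/(2+k)$, the objective error is $O(1/k)$ \citep{jaggi}. A sparsity argument on the simplex gives a matching lower bound for methods built on the linear minimization oracle (LMO) \citep{jaggi,lan}. That argument needs the dimension to grow with $k$, so it does not constrain the asymptotic rate on any fixed problem.

\paragraph{Continuous-time Frank-Wolfe.}
The iteration (FW) is Euler's method for
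\[
\dot x(t)=\gamma(t)\big(\lmo(x(t))-x(t)\big),\qquad \gamma(t)=\frac{c}{c+t},\quad c\ge1,
\tag{FWFlow}
\]
a flow that goes back to \citet{jacimovic}. Its relative objective error is at most $(c/(c+t))^c$ \citep[Proposition 2.1]{chen22}, so one might hope to accelerate (FW) with a more accurate integrator.

\paragraph{Multistep methods.}
The main theorem of \citet[Proposition 3.2]{chen22} is that Runge-Kutta (RK) integrators give no such acceleration. Its hypotheses appear in the appendix of that paper, and are collected in \citet[Proposition 5.2]{chen21} and \citet[Proposition 3.3]{chen23}. The proof takes four lemmas. It shows $|\bx^{(k)}|=O(1/k)$ on a scalar problem by a two-case induction with matrix estimates. It feeds this rate into a Woodbury expansion to determine the stages up to $O(1/k^2)$. It then shows that the stages cannot cancel, and that long steps keep the iterates away from the solution.

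We keep the last two ideas, which are due to those authors. (For the one-stage method, oscillation between consecutive iterates also underlies a recent lower bound of \citet{harks}.) Our observation is that the first two lemmas, which contain nearly all the work, can be avoided. The stages are needed only up to $o(1/k)$. This accuracy follows from convergence with no rate, and in proving a lower bound one may simply assume convergence. We obtain the following.

\begin{itemize}
\item (Negative result.) The $\Omega(1/k)$ bound has a one-paragraph proof, given in Appendix~\ref{app:neg}, which uses only the definition of the method. One of the two original hypotheses is dropped outright. The other disappears when the minimizer is shifted.
\item (Complements.) The $O(1/k)$ upper bound has a short proof that allows weights of either sign and infeasible iterates. It is attained in objective value, with fixed smoothness constant, on a fixed trapezoid. Neither fact is used for the negative result.
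\end{itemize}

\section{Runge-Kutta multistep methods}

\subsection{The Runge-Kutta family}

A $q$-stage method consists of a strictly lower triangular $A\in\R^{q\times q}$, weights $\beta\in\R^q$ with $\sum_i\beta_i=1$, and nodes $\omega\in\R^q$ such that every $\gamma(k+\omega_i)$ is defined. From $\bx^{(0)}\in\mD$, it computes for $i=1,\dots,q$
\begin{equation}
\bar\bx_i^{(k)}=\bx^{(k)}+\sum_{j<i}A_{ij}\xi_j^{(k)},\qquad
\bs_i^{(k)}=\lmo(\bar\bx_i^{(k)}),\qquad
\xi_i^{(k)}=\gamma(k+\omega_i)\big(\bs_i^{(k)}-\bar\bx_i^{(k)}\big),
\label{eq:stage}
\end{equation}
and then sets
\begin{equation}
\bx^{(k+1)}=\bx^{(k)}+\sum_{i=1}^q\beta_i\xi_i^{(k)}.
\label{eq:step}
\end{equation}
Below, ``RK method'' means any such scheme, of any order. We write $\gamma_k=\gamma(k)$ and use the Euclidean norm unless another is indicated.

\subsection{RK convergence behavior}

We state the results here and prove them in Appendices~\ref{app:pos} and~\ref{app:neg}.

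\begin{proposition}[Positive result]
\label{prop:pos}
If $\nabla f$ is $L$-Lipschitz and $c>1$, then every RK method satisfies $f(\bx^{(k)})-f^*\le O(1/k)$.
\end{proposition}

This is Proposition 3.1 of \citet{chen22}, whose proof also uses both hypotheses. The next statement is the main one.

\begin{proposition}[Negative result]
\label{prop:neg}
Suppose the LMO takes its values in a finite set $V$, such as the vertex set of a polytope. For any RK method, let
\[
\delta=\min_{\bs_1,\dots,\bs_q\in V}\Big\|\sum_{i=1}^q\beta_i\bs_i-\bx^*\Big\|.
\]
Then, from every starting point,
\[
\liminf_{k\to\infty}\ k\sup_{k'\ge k}\|\bx^{(k')}-\bx^*\|\ \ge\ \frac{c\,\delta}{2}.
\]
\end{proposition}

To recover the original theorem, take $\theta\in(-1,1)$ and $\varepsilon>0$, and consider
\begin{equation}
\mD=[-1,1],\qquad \bx^{(0)}=1,\qquad
f_\varepsilon(\bx)=
\begin{cases}
(\bx-\theta)^2/2, & |\bx-\theta|\le\varepsilon,\\
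\varepsilon|\bx-\theta|-\varepsilon^2/2, & \text{otherwise.}
\end{cases}
\label{eq:scalar}
\end{equation}
Here $\lmo(\bx)=-\sign(\bx-\theta)\in\{-1,1\}$, with a fixed endpoint returned at $\bx=\theta$. Call $\beta$ \emph{non-cancellable} if none of the signed sums $\sum_i\pm\beta_i$ is zero.

\begin{corollary}[The scalar problem]
\label{cor:scalar}
Apply an RK method to \eqref{eq:scalar}, and suppose that either
\begin{itemize}
\item[(a)] $\theta=0$ and $\beta$ is non-cancellable, or
\item[(b)] $\beta$ is arbitrary and $\theta$ is not one of the at most $2^q$ numbers $\sum_i\pm\beta_i$.
\end{itemize}
Then
\[
\sup_{k'\ge k}|\bx^{(k')}-\theta|=\Omega(1/k)
\qquad\text{and}\qquad
\sup_{\varepsilon>0}\ \sup_{k'\ge k}\ \frac{f_\varepsilon(\bx^{(k')})-f_\varepsilon^*}{f_\varepsilon(\bx^{(0)})-f_\varepsilon^*}=\Omega(1/k).
\]
\end{corollary}

Case (a) is the theorem of Chen and Sun. The Huber function and the passage to relative objective error are from \citet{chen21}. The original theorem also assumes that, for all $k$,
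\begin{equation}
0<\bz^{(k)}<1,\qquad \bz^{(k)}=q\,\Gamma(I+A^T\Gamma)^{-1}\beta,\qquad \Gamma=\mathbf{diag}\big(\gamma(k+\omega_i)\big),
\label{eq:z}
\end{equation}
which we do not need. Case (b) gives a hard problem for every RK method, including the midpoint rule and classical RK4. Both fall outside the original hypotheses (Appendix~\ref{app:rk}).

\section{A matching bound in objective value}

As in the earlier work, the second bound of Corollary~\ref{cor:scalar} measures relative error and lets $\varepsilon$ shrink with $k$. One may also ask about absolute error, with the smoothness constant and the feasible set held fixed. The next result goes beyond the original theorem and shows that two variables suffice for this. As in the simplex bounds of \citet{jaggi} and \citet{lan}, the instance depends on the horizon, but here its dimension does not.

\begin{proposition}[Planar lower bound]
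\label{prop:plane}
Let $c>1$, let $\mD=\mathbf{co}\{(\pm1,0),(\pm2,1)\}$, and let the LMO return vertices. For every RK method there are $\theta\in(-1,1)$ and $\eta,\kappa>0$ with the following property. For all large $N$, the method applied to
\[
f_N(u,v)=\tfrac12(u-\theta)^2+\frac{\eta}{N}\,v
\]
from any $\bx^{(0)}\in\mD$ satisfies $f_N(\bx^{(N)})-f_N^*\ge\kappa/N$.
\end{proposition}

The proof, in Appendix~\ref{app:plane}, applies the same finite-set idea to the stage points.

\appendix

\section{Examples of Runge-Kutta methods}
\label{app:rk}

These examples show the scope of Corollary~\ref{cor:scalar}. No proof depends on them.

\begin{itemize}
\item \emph{The methods of \citet{chen22}.} The midpoint rule violates \eqref{eq:z}, but its weights $(0,1)$ fall under case (a). So do the fifth-order weights $(7,0,32,12,32,7)/90$. The weights $(1,2,2,1)/6$ of RK4 and $(1,3,3,1)/8$ of the $3/8$ rule are cancellable. Case (b), with any irrational $\theta$, covers all four.

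\item \emph{The constant $c\delta/2$ is attained.} For Euler's method with $c=2$ and $\theta=0$, we have $\delta=1$. Induction gives $\bx^{(2j)}=-\bx^{(2j+1)}=1/(2j+1)$, so $k|\bx^{(k)}|\to1$.

\item \emph{Non-cancellability cannot be dropped at $\theta=0$.} Take $c=q=2$, $A_{21}=1/2$, $\beta=(1/2,1/2)$ and $\omega=(0,1)$. Since $\gamma_k(1-\gamma_{k+1}/2)=\gamma_{k+1}$, we get $\bz^{(k)}=(\gamma_{k+1},\gamma_{k+1})$, which satisfies \eqref{eq:z}, and
\[
\bx^{(k+1)}=(1-\gamma_{k+1})\bx^{(k)}+\gamma_{k+1}\frac{\bs_1^{(k)}+\bs_2^{(k)}}{2},
\qquad
\bar\bx_2^{(k)}=\frac{(k+1)\bx^{(k)}-\sign(\bx^{(k)})}{k+2}.
\]
The two oracle outputs cancel whenever $0<|\bx^{(k)}|<1/(k+1)$. From $|\bx^{(1)}|=1/3$, induction gives $|\bx^{(k)}|=2/((k+1)(k+2))$.
\end{itemize}

\section{Proof of the positive result}
\label{app:pos}

\begin{lemma}
\label{lem:expand}
The iterates of any RK method satisfy
\[
\bx^{(k)}=O(1),\qquad
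\bar\bx_i^{(k)}=\bx^{(k)}+O(\gamma_k),\qquad
\xi_i^{(k)}=\gamma_k\big(\bs_i^{(k)}-\bx^{(k)}\big)+O(\gamma_k^2),
\]
with constants that depend only on $A,\beta,\omega,c$ and $\mD$.
\end{lemma}

\begin{proof}
Let $B=1+\|\beta\|_1\max_{\bs\in\mD}\|\bs\|$ and $R_k=\max\{B,\|\bx^{(k)}\|\}$. Since $\gamma(k+\omega_i)=\gamma_k+O(\gamma_k^2)$, induction on $i$ in \eqref{eq:stage} gives
\[
\bar\bx_i^{(k)}=\bx^{(k)}+O(\gamma_kR_k),\qquad
\xi_i^{(k)}=\gamma_k\big(\bs_i^{(k)}-\bx^{(k)}\big)+O(\gamma_k^2R_k).
\]
Hence $\bx^{(k+1)}=(1-\gamma_k)\bx^{(k)}+\gamma_k\sum_i\beta_i\bs_i^{(k)}+O(\gamma_k^2R_k)$. As $0<\gamma_k\le1$, this yields $R_{k+1}\le(1+O(\gamma_k^2))R_k$. Because $\sum_k\gamma_k^2<\infty$, we conclude that $R_k=O(1)$.
\end{proof}

We also use the standard Frank-Wolfe induction; compare \citet{jaggi}.

\begin{lemma}
\label{lem:rec}
Let $c>1$ and $C\ge0$. If $w_{k+1}\le(1-\gamma_k)w_k+C\gamma_k^2$ for $K\le k<K'$, then $w_k\le M\gamma_k$ for $K\le k\le K'$, where $M=\max\{w_K/\gamma_K,\ cC/(c-1)\}$.
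\end{lemma}

\begin{proof}
The bound holds at $K$. If it holds at $k<K'$, then
\[
w_{k+1}\le M\gamma_k-(M-C)\gamma_k^2\le M(\gamma_k-\gamma_k^2/c)\le M\gamma_{k+1},
\]
because $\gamma_k-\gamma_{k+1}=\gamma_k\gamma_{k+1}/c\le\gamma_k^2/c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pos}]
Let $h_k=f(\bx^{(k)})-f^*$, $\bg=\nabla f(\bx^{(k)})$ and $\bs=\lmo(\bx^{(k)})$. By the optimality of $\bs$ and $\bs_i^{(k)}$, and by Lemma~\ref{lem:expand},
\[
0\le\bg^T(\bs_i^{(k)}-\bs)\le\big(\bg-\nabla f(\bar\bx_i^{(k)})\big)^T(\bs_i^{(k)}-\bs)=O(\gamma_k).
\]
This estimate is two-sided, so it may be summed with weights of either sign. Since $\bg$ is bounded, smoothness and Lemma~\ref{lem:expand} give
\[
h_{k+1}\le h_k+\bg^T(\bx^{(k+1)}-\bx^{(k)})+O(\gamma_k^2)
=h_k+\gamma_k\bg^T(\bs-\bx^{(k)})+O(\gamma_k^2).
\]
By convexity, $\bg^T(\bs-\bx^{(k)})\le\bg^T(\bx^*-\bx^{(k)})\le-h_k$. Now apply Lemma~\ref{lem:rec}.
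\end{proof}

\section{Proof of the negative result}
\label{app:neg}

This section uses only the definitions \eqref{eq:stage} and \eqref{eq:step}.

\begin{proof}[Proof of Proposition~\ref{prop:neg}]
Let $E_k=\sup_{k'\ge k}\|\bx^{(k')}-\bx^*\|$. If $\bx^{(k)}\not\to\bx^*$, then $E_k$ is bounded below by a positive constant and we are done. So assume $\bx^{(k)}\to\bx^*$. We claim that, for each $i$,
\[
k\,\xi_i^{(k)}=c\,\big(\bs_i^{(k)}-\bx^*\big)+o(1)\qquad(k\to\infty).
\]
Indeed, if this holds for all $j<i$, then $\xi_j^{(k)}\to0$ for those $j$, so $\bar\bx_i^{(k)}\to\bx^*$. Since $k\gamma(k+\omega_i)\to c$, the claim for $i$ follows from \eqref{eq:stage}. The triangle inequality, \eqref{eq:step} and $\sum_i\beta_i=1$ now give
\[
2kE_k\ \ge\ k\,\|\bx^{(k+1)}-\bx^{(k)}\|
\ =\ c\,\Big\|\sum_i\beta_i\bs_i^{(k)}-\bx^*\Big\|+o(1)
\ \ge\ c\,\delta+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scalar}]
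Take $V=\{-1,1\}$ and $\bx^*=\theta$. In both cases $\delta>0$, which gives the first bound. The LMO, and hence the iterates, do not depend on $\varepsilon$. As $\varepsilon\to0$, the ratio in the second bound tends to $|\bx^{(k')}-\theta|/(1-\theta)$, so the second bound follows from the first.
\end{proof}

\section{Proof of the planar lower bound}
\label{app:plane}

\begin{proof}[Proof of Proposition~\ref{prop:plane}]
Call $(\pm1,0)$ the \emph{bottom} vertices. At a point $(u,v)$, the linear function minimized by the LMO has least value $-|u-\theta|$ on the bottom vertices, and $-2|u-\theta|+\eta/N$ on the other two. So a bottom vertex is returned only if
\begin{equation}
|u-\theta|\le\eta/N.
\label{eq:strip}
\end{equation}
We show that this happens too rarely for the iterates to approach the bottom edge. Fix an integer $m\ge\|\beta\|_1+1$. By Lemma~\ref{lem:expand}, the implied constants below do not depend on the objective or the starting point.

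\emph{Each stage rarely returns a bottom vertex.}
For $0\le r\le m$ we have $\gamma_{k+r}=\gamma_k+O(\gamma_k^2)$ and $\bx^{(k+r)}=\bx^{(k)}+O(\gamma_k)$. Lemma~\ref{lem:expand} therefore gives $\xi_j^{(k+r)}=\gamma_k(\bs_j^{(k+r)}-\bar\bx_i^{(k)})+O(\gamma_k^2)$ for all $i,j$. Substituting into \eqref{eq:stage} and \eqref{eq:step}, we find for $1\le\ell<m$ that
\[
\bar\bx_i^{(k+\ell)}=(1-\ell\gamma_k)\bar\bx_i^{(k)}+\ell\gamma_k\sigma+O(\gamma_k^2),
\]
where
\[
\sigma=\frac1\ell\Big(\sum_{r=0}^{\ell-1}\sum_j\beta_j\bs_j^{(k+r)}+\sum_jA_{ij}\big(\bs_j^{(k+\ell)}-\bs_j^{(k)}\big)\Big).
\]
Over all choices of $i$, $\ell$ and vertices, this expression takes finitely many values. Choose $\theta\in(-1,1)$ at distance $\rho>0$ from the set of their first coordinates, and let $\eta=c\rho/4$. The first coordinates $u$ of $\bar\bx_i^{(k)}$ and $u'$ of $\bar\bx_i^{(k+\ell)}$ then satisfy
\[
|u-\theta|+|u'-\theta|\ \ge\ \big|(u'-\theta)-(1-\ell\gamma_k)(u-\theta)\big|\ \ge\ \rho\gamma_k-O(\gamma_k^2)\ >\ 2\eta/k
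\]
for all $k\ge K$, where $K$ does not depend on $N$. If also $k\le N$, then $u$ and $u'$ cannot both satisfy \eqref{eq:strip}. Thus, in any $m$ consecutive steps between $K$ and $N$, each stage returns a bottom vertex at most once.

\emph{The iterate stays away from the bottom edge.}
Let $v_k$ and $b_k$ be the second coordinates of $\bx^{(k)}$ and $\sum_i\beta_i\bs_i^{(k)}$. Then $1-b_k$ is the sum of $\beta_i$ over the stages that return a bottom vertex at step $k$. Hence
\[
\sum_{r=0}^{m-1}b_{k+r}\ge m-\|\beta\|_1\ge1\qquad(K\le k<N-m).
\]
By Lemma~\ref{lem:expand}, $v_{k+r+1}=(1-\gamma_k)v_{k+r}+\gamma_kb_{k+r}+O(\gamma_k^2)$ for $0\le r<m$. Summing over $r$ shows that $w_k=1-\sum_{r=0}^{m-1}v_{k+r}$ obeys
\[
w_{k+1}\le(1-\gamma_k)w_k+O(\gamma_k^2)\qquad(K\le k<N-m).
\]
Since $w_K=O(1)$, Lemma~\ref{lem:rec} gives $w_{N-m}\le O(1/N)$. On the other hand, $w_{N-m}=1-mv_N+O(1/N)$. So $v_N\ge1/(2m)$ for all large $N$. Finally $f_N^*=f_N(\theta,0)=0$, and therefore
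\[
f_N(\bx^{(N)})-f_N^*\ \ge\ \frac{\eta\,v_N}{N}\ \ge\ \frac{\eta}{2mN}.\qedhere
\]
\end{proof}

\end{document}
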